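# Setup Allowances and the Price of Frequency Constraints in General Production/Distribution Networks

Claude

*Autonomous unpublished manuscript*

We consider an acyclic production/distribution network with constant demand rates, item-specific setup costs and linear holding costs. Item $i$ may be set up at most once per $a_i$ time units, where the numbers $a_i>0$ are arbitrary. We ask how the cost of these constraints depends on how strictly they are enforced. A policy has *allowance* $\sigma$ if every interval of length $t$ contains at most $1+\sigma+t/a_i$ setups of item $i$. Let $\Gamma(\sigma)$ be the worst-case ratio between the minimum cost among all such policies and the value of the standard continuous relaxation.

We show that $\Gamma(0)=1/\ln 2\approx1.443$. Thus, without an allowance, no class of policies has a better guarantee against the relaxation than power-of-two policies. Allowances of one and two setups bring the ratio below $1.173$ and $1.105$. If only long-run frequencies are constrained, the ratio is exactly $1/(2\ln^22)\approx1.041$, and this guarantee extends to any number of shared constraints on long-run frequencies. No finite allowance attains this value: the excess is of exact order $1/\log\sigma$. All lower bounds hold already for serial systems.

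(*General Production/Distribution Networks; Frequency Constraints; Unequal Reorder Intervals; Worst-case Analysis*)

---

A limit on the frequency of an item's replenishments can be read in several ways. "Once a week" may mean that consecutive runs are at least seven days apart, or that there are at most 52 runs in a year. The readings agree for policies with constant reorder intervals, and they lead to the same continuous relaxation. In a multistage system they need not lead to the same cost, because a stage that may occasionally run early is easier to coordinate with its neighbors.

In this paper we measure this difference in the capacitated network model of Federgruen and Zheng (1993). Both readings occur in their work. Their policies respect a bound on every reorder interval, while their lower bound theorem admits any policy with the right cumulative number of replenishments. They take the bounds to be power-of-two multiples of the base period, in which case the distinction is worth at most 6%. That assumption is harmless when one optimizes over power-of-two policies, but not when these are compared with all policies. We drop it, and concentrate on *lower* bounds $a_i$ for the reorder intervals, which arise in their example of a facility with setup times. We distinguish three settings.

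(1) *Minimum Spacing*

Consecutive setups of item $i$ must be at least $a_i$ time units apart, e.g., because a vessel must be cleaned or a vehicle must return. This is allowance $\sigma=0$.

(2) *Banked Capacity*

The right to perform a setup accrues at the rate $1/a_i$, and up to $1+\sigma$ such rights may be held, as when spare hours are credited to a working-time account. This is the burstiness constraint used for communication networks, see Cruz (1991).

(3) *Long-run Budgets*

Only the long-run number of setups per unit of time is limited. We write $\sigma=\infty$.

Our main result is the following. The function $\Gamma$ is defined formally in §1.2. Throughout,
$$\kappa=1/(2\ln^22)=1.04068\ldots$$

THEOREM 1.

(a) $\Gamma(0)=1/\ln2$.

(b) $\Gamma(m)\le(3+4^{-m})/(4\ln2)$ *for* $m=0,1,2,\dots$

(c) $\Gamma(\infty)=\kappa$.

(d) *For* $5\le\sigma<\infty$,
$$\frac{10^{-4}}{21+\log_2(1+\sigma)}\ \le\ \Gamma(\sigma)-\kappa\ \le\ \frac1{5\ln(\sigma-3)}.$$

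The constants in (d) have not been optimized. The lower bounds concern the distance between the true optimum and the relaxation; they are not statements about computational hardness.

The uncapacitated model is due to Maxwell and Muckstadt (1985) and Roundy (1986), and Jackson et al. (1988) add constraints on setup times. Roundy (1989) shows that the relaxed intervals can be rounded to feasible powers of two at a loss of about 44%, and of 6% if there is a single capacitated machine. Teo and Bertsimas (2001) derive the factor $1/\ln2$ by randomizing the base period, a device we use as well. The upper bound in (a) is therefore known. For the resource-constrained joint replenishment problem, Segev (2024, 2026) improves this factor to about $1.42$ and $1.20$, with constant intervals that need not be powers of two.

A policy with constant intervals which meets the bounds in the long run has allowance zero. Part (a) thus shows that, against the relaxation, no such improvement is possible for multistage networks. With unequal intervals, on the other hand, the guarantee under any number of long-run resource constraints falls from $1.443$ to $1.041$ in every network (Corollary 1). The constant $\kappa$ is the square of Roundy's (1986) factor $1.0201$, and can also be approached by alternating slowly between base periods. Part (d) shows that no method approaches it with a bounded allowance.

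Our policies are built from the logarithmic sequence of de Bruijn and Erdős (1949) and the sequence of van der Corput (1935). The literature on these sequences studies the extreme gaps, or sums of consecutive gaps, of nested point sets; see Clément and Steinerberger (2025), Korsky (2026) and Brethouwer et al. (2026). The constant $1/\ln2$ appears there too. Our lower bounds require separate arguments, since costs are averages and the setup epochs of an arbitrary policy need not be nested.

Section 1 specifies the model. In §2 and §3 we construct policies for long-run budgets and for finite allowances, respectively. The lower bounds are derived in §4, and §5 gives a numerical example. Two inequalities are proved in the appendices.

## 1. The Model

### 1.1. Policies and Costs

The products are the $N$ nodes of an acyclic network. For each arc $(i,j)$, one unit of $j$ requires $\lambda_{ij}>0$ units of $i$. Product $i$ has external demand rate $d_i'\ge0$, setup cost $K_i\ge0$ and echelon holding cost rate $h_i\ge0$. A *route* $r=(i_1,\dots,i_m)$ is a directed path with $d'_{i_m}>0$. As in Roundy (1986), put
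$$d_r=\lambda_{i_1i_2}\cdots\lambda_{i_{m-1}i_m}d'_{i_m},\qquad H_r=\tfrac12h_{i_1}d_r .$$
Let $d_i$ be the sum of $d_r$ over the routes starting at $i$. We assume that every product lies on a route with $H_r>0$.

Production is instantaneous, and the system starts empty. A *policy* specifies for each product a locally finite set $S_i\subset[0,\infty)$ of setup epochs and a nonnegative quantity for each epoch. The production $X_i(t)$ in $[0,t]$ must satisfy
$$X_i(t)\ge d_i't+\sum_j\lambda_{ij}X_j(t),\qquad t\ge0. \tag{1}$$
In particular, $S_i$ contains $0$ and is unbounded. With $J_i(\Lambda)=|S_i\cap[0,\Lambda)|$, the cost in $[0,\Lambda)$ is
$$\sum_iK_iJ_i(\Lambda)+\sum_ih_i\int_0^\Lambda(X_i(t)-d_it)\,dt .$$
We prove upper bounds for the limit superior, and lower bounds for the limit inferior, of the cost per unit of time. Either may therefore serve as the *average cost*.

### 1.2. The Frequency Constraints

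DEFINITION 1. Given a vector $\mathbf a>0$, a policy has *allowance* $\sigma<\infty$ if
$$|S_i\cap[s,t]|\le1+\sigma+(t-s)/a_i\quad\text{for all } i \text{ and all } s\le t. \tag{2}$$
It has allowance $\infty$ if $\limsup_{\Lambda\to\infty} J_i(\Lambda)/\Lambda\le1/a_i$ for all $i$.

For every allowance, the continuous relaxation is
$$c^*=\min_{\mathbf T\ge\mathbf a}c(\mathbf T),\qquad c(\mathbf T)=\sum_iK_i/T_i+H[\mathbf T],\qquad H[\mathbf T]=\sum_rH_r\max_{i\in r}T_i .$$

DEFINITION 2. $\Gamma(\sigma)$ is the supremum, over all networks and data, of the infimum average cost among policies with allowance $\sigma$, divided by $c^*$.

### 1.3. A Preliminary Result on Holding Costs

The following lemma restates Roundy's (1986) route accounting for arbitrary setup epochs. Let $p_i(u)=\max\{s\in S_i:s\le u\}$. For a route $r=(i_1,\dots,i_m)$, define
$$\tau_r=p_{i_1}\circ\cdots\circ p_{i_m},\qquad V_r(\Lambda)=2\int_0^\Lambda(u-\tau_r(u))\,du .$$
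Thus $\tau_r(u)$ is the latest time at which material demanded at time $u$ can enter the route.

LEMMA 1.

(a) *The holding cost in $[0,\Lambda)$ is at least $\sum_rH_rV_r(\Lambda)$. Given any locally finite, unbounded sets $S_i$ containing $0$, the quantities can be chosen so that equality holds for all $\Lambda\in\bigcap_iS_i$.*

(b) *If the sets $S_i$ form a chain under inclusion and $\Lambda\in\bigcap_iS_i$, then $V_r(\Lambda)$ is the sum of the squared gaps in $[0,\Lambda]$ of the smallest of the sets $S_i$, $i\in r$.*

(c) $V_r(\Lambda)\ge\Lambda^2/J_i(\Lambda)$ *for all* $i\in r$.

PROOF. (a) Let $Y_r(t)$ be the measure of $\{u\ge0:\tau_r(u)\le t\}$, and let $X_i^0$ be the sum of $d_rY_r$ over the routes starting at $i$. If $\nu$ is the first epoch of $S_i$ strictly after $t$, then $p_i(v)\le t$ if and only if $v<\nu$. Hence
$$X_i^0(t)=\lim_{t'\uparrow\nu}\Big(d_i't'+\sum_j\lambda_{ij}X_j^0(t')\Big).$$
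It follows that $X^0$ is a policy. By (1) and induction from the end products upward, every policy with these epochs has $X\ge X^0$.

Now $Y_r(t)-t$ is the measure of $\{u:\tau_r(u)\le t<u\}$. By Fubini's theorem, its integral over $[0,\Lambda)$ is at least $V_r(\Lambda)/2$. Equality holds if $\Lambda\in\bigcap_iS_i$, since then $\tau_r(u)\ge\Lambda$ for $u\ge\Lambda$.

(b) If $S_i\subset S_j$, then $p_i\circ p_j=p_j\circ p_i=p_i$.

(c) On $[0,\Lambda)$ the nondecreasing function $\tau_r$ takes at most $J_i(\Lambda)$ values. Since $\tau_r(u)\le u$, a level set of length $x$ contributes at least $x^2$ to $V_r(\Lambda)$. Apply the Cauchy–Schwarz inequality. □

By (a) and (c), the cost per unit of time in $[0,\Lambda)$ is at least $c(\mathbf T(\Lambda))$, where $T_i(\Lambda)=\Lambda/J_i(\Lambda)$. Along horizons on which this cost is bounded, $\mathbf T(\Lambda)$ is bounded as well. Therefore, if all limit points of $\mathbf T(\Lambda)$ lie in a closed set $F\subset\{\mathbf T\ge\mathbf a\}$, then
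$$\text{average cost}\ \ge\ \min_{\mathbf T\in F}c(\mathbf T). \tag{3}$$
In particular, $c^*$ is a lower bound under every allowance. In §2 and §3 we specify setup epochs only; the quantities are those of Lemma 1(a).

## 2. A Policy for Long-run Budgets Based on Logarithmic Spacing

In this section we show that any vector of frequencies can be implemented without rounding. For a finite set $A\subset[0,1)$ containing $0$, let $Q(A)$ be the sum of the squared lengths of the pieces into which $A$ cuts $[0,1)$. The de Bruijn–Erdős sets are
$$D_n=\{\log_2j \bmod 1:\ n\le j<2n\},\qquad n\ge1 .$$

LEMMA 2. $0\in D_n\subset D_{n+1}$, $|D_n|=n$, *and* $Q(D_n)\le\kappa/n$.

PROOF. The range $n\le j<2n$ contains a power of two. In passing to $D_{n+1}$, the index $n$ is replaced by $2n$, which gives the same point. The gaps of $D_n$ are $\log_2(1+1/j)$, $n\le j<2n$. By the Cauchy–Schwarz inequality, $\ln^2(1+1/j)\le\int_j^{j+1}t^{-2}dt$. Summing gives $Q(D_n)\le1/(2n\ln^22)$. □

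**Algorithm LOG**

*Step* 0. Given $\mathbf T$, divide time into cycles. If some $L$ is an integer multiple of every $T_i$, give all cycles this length. Otherwise give the $k$th cycle the length $k\max_iT_i$.

*Step* 1. In a cycle $[s,s+L)$, set up product $i$ at the epochs $s+LD_n$, where $n=\lfloor L/T_i\rfloor$.

THEOREM 2. *For any $\mathbf T>0$, the policy generated by* LOG *has $J_i(\Lambda)/\Lambda\to1/T_i$ for all $i$, and its average holding cost is at most $\kappa H[\mathbf T]$.*

PROOF. By Lemma 2, $T_i\ge T_j$ implies $S_i\subset S_j$. The squared gaps of $S_i$ in a cycle sum to at most $\kappa L^2/\lfloor L/T_i\rfloor$. This equals $\kappa LT_i$ with constant cycles, and $\kappa LT_i(1+O(1/k))$ with growing cycles. The length of a cycle is asymptotically negligible relative to the time preceding it. The theorem now follows from Lemma 1(a) and (b). □

COROLLARY 1. *Let $F$ be a nonempty closed subset of $\{\mathbf T\ge\mathbf a\}$, and call a policy feasible if all limit points of $\mathbf T(\Lambda)$ lie in $F$. Applied to a minimizer of $c$ over $F$,* LOG *yields a feasible policy whose average cost is at most $\kappa\min_Fc$, and hence at most $\kappa$ times that of any feasible policy.*

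PROOF. Combine Theorem 2 with (3). □

In particular, $\Gamma(\infty)\le\kappa$. The set $F$ may be described by two-sided bounds $a_i\le T_i\le b_i$ and any number of resource constraints $\sum_is_{ki}/T_i\le C_k$. (Every setup is counted and charged, even if its quantity is zero.)

If only upper bounds $\mathbf T\le\mathbf b$ are imposed, LOG may be applied to $\mathbf T/\sqrt\kappa$. The resulting long-run frequencies are at least $1/b_i$, and the cost is at most $\sqrt\kappa\,c(\mathbf T)<1.0202\,c(\mathbf T)$, for arbitrary $b_i$.

## 3. Periodic Policies for Finite Allowances

Under LOG, the excess number of setups in an interval may grow with the number of setups per cycle. To bound it, we give each product a cycle comparable to its own reorder interval.

DEFINITION 3. A *ladder* of order $M\ge2$ is a chain
$$\{0\}=A_1\subset A_2\subset\cdots\subset A_M=\{0,1/M,\dots,(M-1)/M\}$$
with $|A_n|=n$. It has *burst* $\mu$ if, for all $n$, every closed interval of length $t$ contains at most $\mu+nt$ points of $A_n+\mathbb Z$.

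Every ladder of order $M$ has burst $M$. The ladder of order $2$ has burst $1$.

For an integer $k=\sum_se_s2^s\ge0$ with binary digits $e_s$, let $\varphi(k)=\sum_se_s2^{-s-1}$. This is van der Corput's sequence. The integers $k$ for which $\varphi(k)$ lies in a given dyadic interval $[j2^{-s},(j+1)2^{-s})\subset[0,1)$ form a residue class modulo $2^s$.

**Algorithm LADDER**

*Step* 0. Given $\mathbf T$, choose a ladder, an integer $m\ge0$ and a base $L_0>0$.

*Step* 1. Let $L_i$ be the number of the form $L_0M^j$, $j$ an integer, with $T_i\le L_i<MT_i$. Round $L_i/T_i$ down to a multiple of $4^{-m}$. Write the result as $n_i+f_i$, with $n_i$ an integer and $0\le f_i<1$.

*Step* 2. For $k=0,1,\dots$, set up product $i$ at the epochs $L_i(k+A_{n_i+1})$ if $\varphi(k)<f_i$, and at the epochs $L_i(k+A_{n_i})$ otherwise.

The policy has period $4^m\max_iL_i$. For $M=2$ and $m=0$ it is a power-of-two policy.

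THEOREM 3. *Let $\mathbf T\ge\mathbf a$, and let the ladder have burst $\mu$. The policy generated by* LADDER *has allowance $\mu-1+m$ and average setup cost at most $\sum_iK_i/T_i$. For some base $L_0$, its average holding cost is at most $H[\mathbf T]$ times*
$$\frac1{\ln M}\Big[\sum_{n=1}^{M-1}Q(A_n)-\tfrac12(1-4^{-m})(1-1/M)\Big]. \tag{4}$$

PROOF. We verify the allowance first, using a signed-digit expansion. Fix $i$, drop the subscript, and take $L$ as the unit of time. For $s=0,\dots,m$, let $f^{(s)}$ be a multiple of $4^{-s}$ nearest to $f$. Then $f^{(0)}\in\{0,1\}$ and $f^{(m)}=f$.

The difference $|f^{(s)}-f^{(s-1)}|$ is a multiple of $4^{-s}$ not exceeding $2.5\cdot4^{-s}$, so it is $0$, $4^{-s}$ or $2\cdot4^{-s}$. Since $f^{(s-1)}$ is a multiple of $4\cdot4^{-s}$, the half-open interval between the two numbers is empty or dyadic. Hence $S_i$ arises from the nonnegative part of $A_{n+f^{(0)}}+\mathbb Z$ by adding or deleting at most $m$ arithmetic progressions.

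In a closed interval of length $t$, the number of points of a progression differs by at most one from $t$ times its density. Such an interval thus contains at most $\mu+m+(n+f)t$ setups. As $n+f\le L/T$, the claims about the allowance and the setup cost follow.

Next, the sets $S_i$ form a chain. Let $T_i\ge T_j$. If $L_i=L_j$, then $n_i+f_i\le n_j+f_j$, so that $S_i\subset S_j$. Otherwise $L_j$ divides $L_i/M$, and every epoch of $S_i$ is a multiple of $L_j$ and so belongs to $S_j$.

By Lemma 1, a route on which $T_i$ is the largest interval contributes $H_rT_i$ times
$$\xi\,\big[(1-f_i)Q(A_{n_i})+f_iQ(A_{n_i+1})\big],\qquad \xi=L_i/T_i, \tag{5}$$
to the average holding cost. Let $\log_ML_0$ be uniform on $[0,1)$. Then $\xi$ has density $1/(\xi\ln M)$ on $[1,M)$. As a function of $\xi$, $f_i$ has integral $\frac12(1-4^{-m})$ over each interval $[n,n+1)$. Since $Q(A_1)=1$ and $Q(A_M)=1/M$, the expectation of (5) is (4), for every $i$. Some base does at least as well as the average. □

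With $M=2$, $\mu=1$ and $\mathbf T$ optimal for the relaxation, Theorem 3 proves Theorem 1(b). For large allowances we use a ladder which imitates the sets $D_n$.

LEMMA 3. *For every $M\ge2$ there is a ladder for which* (4), *with $m=3$, is at most $\kappa+1/(5\ln M)$.*

PROOF. Let $U$ be uniform on $[0,1)$, and let $D_n'$ be the image of $D_n$ under $x\mapsto\lfloor Mx+U\rfloor/M \bmod1$. Each gap keeps its mean and takes at most two values, which are $1/M$ apart. Hence $\mathbb E\,Q(D_n')\le\kappa/n+n/(4M^2)$. For some value of $U$, therefore,
$$\sum_{n=1}^{M-1}Q(D_n')\le1+\kappa\sum_{n=2}^{M-1}\frac1n+\frac18 .$$
Starting from $A_1=\{0\}$, let $A_{n+1}=A_n\cup D'_{n+1}$ if this adds a point, and add any unused grid point otherwise. This gives a ladder with $Q(A_n)\le Q(D_n')$.

The standard estimate for harmonic numbers gives $\sum_{n=2}^{M-1}1/n+1/(2M)<\ln M-0.4227$. The bracket in (4) is thus at most
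$$\kappa(\ln M-0.4227)+1+\tfrac18-\tfrac12+\tfrac1{128}<\kappa\ln M+\tfrac15 .\qquad\square$$

The choice $M=\mu=\lfloor\sigma\rfloor-2$ proves the upper bound in Theorem 1(d).

**Complexity of LADDER.** Only $L_0$ modulo powers of $M$ matters. Between the bases at which some $4^mL_i/T_i$ is an integer, an increase of $L_0$ merely stretches the schedule and raises its holding cost. It thus suffices to examine $NM4^m$ bases. Once the coefficients $H_r$ have been summed by the product attaining $\max_{i\in r}T_i$, each base is evaluated by (5) in $O(N)$ operations.

## 4. Lower Bounds Based on the Merging of Lots

### 4.1. A Family of Serial Systems

Fix an integer $B\ge2$ and consider $N=B^2$ stages in series, numbered from the customer upward. Stage $1$ faces demand at rate one, all $\lambda_{ij}=1$, and all $K_i=0$. Let $a_k=2^{k/B}$ for $0\le k\le N$. Writing $k$ for the route which starts at stage $k$, let
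$$H_k=1/a_{k-1}-1/a_k\quad(k<N),\qquad H_N=1/a_{N-1}.$$
The relaxation is solved by $\mathbf T=\mathbf a$, so that
$$c^*=B^2(2^{1/B}-1)+1=B\ln2+O(1). \tag{6}$$

Fix any policy. The level sets of $\tau_k$ are half-open intervals. We call them the *lots* of stage $k$, and the value of $\tau_k$ is the lot's *date*. Since $\tau_{k+1}=p_{k+1}\circ\tau_k$, each lot of stage $k+1$ is a union of consecutive lots of stage $k$. A date may lie strictly before the left endpoint of its lot, so we assume neither nestedness nor zero-inventory ordering.

It suffices to consider horizons $\Lambda$ which are endpoints of lots of stage $N$. Indeed, if $\Lambda$ is the last such point not exceeding $\Lambda'$, then $V_N(\Lambda')\ge(\Lambda'-\Lambda)^2$. Thus $\Lambda/\Lambda'\to1$ along horizons with bounded cost per unit of time.

For such a $\Lambda$, let $P_k$ be the partition of $[0,\Lambda)$ into the lots of stage $k$, and write $V_k=V_k(\Lambda)$. By Lemma 1(a), the cost per unit of time is at least $C$, where
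$$\Lambda C=\sum_kH_kV_k=V_1+\sum_{k=1}^{N-1}(V_{k+1}-V_k)/a_k . \tag{7}$$
We obtain $P_{k+1}$ from $P_k$ by *merges* of two adjacent intervals, working from left to right within each lot of $P_{k+1}$. These merges are said to have *level* $a_k$.

### 4.2. Minimum Spacing

Describe a dated interval by its length $x$ and by the distance $z\ge x$ from its date to its right endpoint. It contributes $2xz-x^2$ to $V_k$. Give it the potential
$$\Phi(x,z)=2x\ln z-\alpha x\ln x=x\log_2z+\alpha x\ln(z/x),\qquad\alpha=2-1/\ln2>0 .$$
The following lemma is proved in Appendix 1.

LEMMA 4. *Let $z_1\ge x>0$, $z_2\ge y>0$ and $g=z_1+y-z_2>0$. Then*
$$\Phi(x+y,z_1+y)-\Phi(x,z_1)-\Phi(y,z_2)\le2y\max(1,g/z_2).$$

THEOREM 4. *In the serial system, every policy with allowance $0$ has average cost at least $B$.*

PROOF. Distinct dates of stage $k$ differ by at least $a_k$. Every lot of stage $k$ therefore has $z\ge a_k$, because the next lot's date is no later than their common endpoint.

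Transform the dated lots of stage $k$ into those of stage $k+1$ as follows. First perform the merges, each time keeping the date of the left interval. Then advance the date of each resulting interval to its value at stage $k+1$.

In a merge of $(x,z_1)$ with $(y,z_2)$, the right interval is a lot of stage $k$. Its date moves back by $g=z_1+y-z_2$, so $V$ increases by $2yg$. Since $g\ge a_k$ and $z_2\ge a_k$, Lemma 4 shows that the total potential increases by at most $2yg/a_k$.

When a date is advanced, $z\ge a_k$ increases to some $z'$, and $V$ increases by $2x(z'-z)$. The potential increases by $2x\ln(z'/z)\le2x(z'-z)/a_k$.

Thus $(V_{k+1}-V_k)/a_k$ is at least the increase in total potential from stage $k$ to stage $k+1$. At stage $1$ we have $z=x$ and $\Phi=x\log_2x\le x^2$, so the total potential is at most $V_1$. At stage $N$ we have $\Phi\ge x\log_2a_N=Bx$. By (7), $\Lambda C\ge B\Lambda$. □

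Letting $B\to\infty$ in (6), we obtain $\Gamma(0)\ge1/\ln2$. Together with the case $m=0$ of part (b), this proves Theorem 1(a).

### 4.3. Positive Allowances

We derive two bounds. The first shows that a ratio close to $\kappa$ requires almost all merges to join intervals of almost equal length. In that case, the lengths of nearby lots differ roughly by powers of two. The second bound shows that such lots cannot meet the local constraints (2) at a ratio much below $3/(4\ln2)>\kappa$.

For $0<p<1$, let
$$\eta(p)=-p\ln p-(1-p)\ln(1-p),\qquad\beta(p)=2\sqrt{p(1-p)},\qquad\psi=\beta-\eta/\ln2 .$$

DEFINITION 4. The *imbalance* of a merge of lengths $x$ and $y$ is $(x+y)\psi(p)$, where $p=y/(x+y)$. The total imbalance of all merges is denoted by $\Lambda E$.

The following lemma is proved in Appendix 2.

LEMMA 5. *We have $\psi\ge0$. Moreover, for any $\ell>0$, the function $\Psi(x)=x\sin^2(\pi\log_2(x/\ell))$ satisfies*
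$$\Psi(x)+\Psi(y)-\Psi(x+y)\le200\,(x+y)\psi(p).$$

For $a_{k-1}<T\le a_k$, let $P(T)=P_k$ and $V(T)=V_k$; for $T>a_N$ use stage $N$. Then
$$\Lambda C=\int_1^\infty V(T)\,T^{-2}dT,\qquad V(T)\ge\sum_{P(T)}x^2, \tag{8}$$
where sums over a partition run over the lengths $x$ of its lots. Under any allowance, finite or not,
$$|P(T)|\le\Lambda/T+o(\Lambda),\qquad1<T\le2^B. \tag{9}$$
Here and below, $o(\cdot)$ refers to $\Lambda\to\infty$ with $B$ and the policy fixed. It is uniform in $T$, as there are finitely many stages.

LEMMA 6. *Under any allowance,* $C\ge\kappa B\ln2+E/\ln2-\kappa-o(1)$.

PROOF. A merge of level $t$ adds $2xy$ to $\sum_{P(T)}x^2$ for all $T>t$. By (8),
$$\Lambda C\ge\sum_{P_1}x^2+\sum_{\rm merges}2xy/t .$$
There are at most $|P(T)|$ merges of level $T$ or more, and at most $|P_1|\le\Lambda+o(\Lambda)$ in all. Integrating (9) over $(1,2^B]$ therefore gives
$$\sum_{\rm merges}t\le\Lambda(B\ln2+1)+o(\Lambda).$$
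By the inequality of arithmetic and geometric means,
$$\frac{2xy}t+\kappa t\ \ge\ \frac{(x+y)\beta(p)}{\ln2}\ =\ 2\kappa(x+y)\eta(p)+\frac{(x+y)\psi(p)}{\ln2}.$$
The terms $(x+y)\eta(p)$ telescope to $\sum_{P_N}x\ln x-\sum_{P_1}x\ln x$. By Jensen's inequality and (9), $\sum_{P_N}x\ln x\ge\Lambda B\ln2-o(\Lambda)$. Finally, $x^2\ge2\kappa x\ln x$, since $2\kappa<e$. Combining these relations proves the lemma. □

LEMMA 7. *Let the allowance be $\sigma<\infty$, let $w$ be the least integer with $2^w\ge1000(\sigma+501)$, and let $B>w$. Then*
$$1.001\,C/\ln2\ \ge\ 1.0625\,(B-w)-350\,(w+1)E-o(1).$$

PROOF. Fix an integer $j$ with $1\le j\le B-w$, and let $2^{j-1}<T\le2^j$. We compare $P(T)$ with the coarser partition $P'=P(2^{j+w})$. For $I\in P'$, let $n_I$ be the number of lots of $P(T)$ in $I$. Let $v_I\in[\frac12,1)$ be such that $|I|/(Tv_I)$ is an integer power of two.

*Step* 1. Consider a lot of $P(T)$ of length $x$ in $I$. Put $v=x/T$ and $s=|\sin(\pi\log_2(x/|I|))|$. The expression
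$$v+2v_I^2/v-3v_I=(v-v_I)(v-2v_I)/v$$
is nonnegative unless $v=2^\theta v_I$ with $0<\theta<1$. In that case $s=\sin\pi\theta$, and by concavity the absolute value of the expression is
$$v_I(3-2^\theta-2^{1-\theta})\le\min(\theta,1-\theta)\ln2\le0.35\,s\le0.0175+1.75\,s^2 .$$

Let $\Lambda E_j$ be the imbalance of the merges with levels in $(2^{j-1},2^{j+w})$. These include all merges leading from $P(T)$ to $P'$. Apply Lemma 5 with $\ell=|I|$ to those within $I$. Since $\Psi(|I|)=0$, we get $\sum_{P(T)}xs^2\le200\Lambda E_j$. Multiplying the above estimate by $x$ and summing over the lots, we obtain
$$V(T)/T\ge\sum_I\big(3v_I|I|-2v_I^2Tn_I\big)-0.0175\Lambda-350\Lambda E_j . \tag{10}$$

*Step* 2. We now bound $n_I$. Let $\tau$ be the date function of the stage which defines $P(T)$. For $I=[u_1,u_2)$, put
$$\delta_I=\tau(u_2)-\tau(u_1),\qquad m_I=(|I|-\delta_I)^+ .$$
The $n_I$ dates are distinct setup epochs in an interval of length $\delta_I$. Hence (2) gives $Tn_I\le(1+\sigma)T+\delta_I$.

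Since $\sum_I\delta_I=\tau(\Lambda)\le\sum_I|I|$, we have $\sum_I(\delta_I-|I|)^+\le\sum_Im_I$. For $u\in I$ we have $u-\tau(u)\ge(u-u_1-\delta_I)^+$, so that $\sum_Im_I^2\le V(T)$. Using $v_I<1$ and $2m_I\le m_I^2/(1000T)+1000T$, we find
$$2\sum_Iv_I^2Tn_I\le2\sum_Iv_I^2|I|+\frac{V(T)}{1000\,T}+(2\sigma+1002)\,T|P'| .$$
By (9) and the choice of $w$, the last term is at most $0.002\Lambda+o(\Lambda)$. Substitution in (10) yields
$$1.001\,\frac{V(T)}{T\Lambda}\ge\sum_I(3v_I-2v_I^2)\frac{|I|}\Lambda-0.0195-350E_j-o(1). \tag{11}$$

*Step* 3. Average (11) over $T\in(2^{j-1},2^j]$ with density $1/(T\ln2)$. The partition $P'$ does not depend on $T$, and each $v_I$ has density $1/(v\ln2)$ on $[\frac12,1)$. The mean of $3v_I-2v_I^2$ is therefore $3/(4\ln2)>1.082$. Now sum over $j$ and use (8). Each merge is counted in at most $w+1$ of the terms $E_j$, and the lemma follows. □

THEOREM 5. $\Gamma(\infty)\ge\kappa$, *and for every finite* $\sigma\ge0$,
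$$\Gamma(\sigma)\ge\kappa+10^{-4}/(21+\log_2(1+\sigma)).$$

PROOF. Put $\rho=C/(B\ln2)$ and $\epsilon=E/B\ge0$. The inequalities below hold up to errors $O(1/B)+o(1)$, where the first term does not depend on the policy. By (6), it suffices to bound $\rho$, letting first $\Lambda$ and then $B$ tend to infinity.

Lemma 6 gives $\rho-\kappa\ge2\epsilon$, which proves the first claim. For finite $\sigma$, Lemma 7 and $1.0625/1.001>\kappa+0.02$ give
$$\rho-\kappa\ge0.02-350(w+1)\epsilon .$$
Adding $175(w+1)$ times the former inequality eliminates $\epsilon$:
$$\rho-\kappa\ge\frac{0.02}{1+175(w+1)}>\frac{10^{-4}}{w+1}.$$
Finally, $2^{w-1}<501000(1+\sigma)$ implies $w+1<21+\log_2(1+\sigma)$. □

This completes the proof of Theorem 1.

## 5. An Example

Consider three stages in series, numbered from the customer upward, with $\mathbf a=(12,15,20)$ days, no setup costs and $H_k=1/a_k$. Then $c^*=3$. The best feasible power-of-two policy, over all base periods, uses the intervals $(15,15,30)$ and costs $3.75$.

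LOG uses a cycle of 60 days. Stage 3 runs at times $0$, $19.3$ and $35.1$. Stage 2 runs at these times and at $48.4$. Stage 1 runs at these four times and at $10.2$. The cost is
$$5Q(D_5)+4Q(D_4)+3Q(D_3)\approx3.11,$$
and the schedule has allowance $0.43$. In this system, less than half a banked setup suffices to come within 3.8% of the lower bound, compared with 25% for the best power-of-two policy.

## Appendix 1. Proof of Lemma 4

Both sides of the inequality are homogeneous of degree one, so let $y=p$ and $x=1-p$. Put $\gamma=g/z_2$ and $z=z_1+p=(1+\gamma)z_2$. The left side equals
$$-\alpha\eta(p)+2x\ln\frac z{z-p}+2p\ln(1+\gamma).$$
From $z\ge1$ and $z\ge(1+\gamma)p$ we get $z/(z-p)\le\min(1/x,\,1+1/\gamma)$. The left side is thus at most $-\alpha\eta(p)+2u(\gamma)$, where
$$u(\gamma)=x\ln\min(1/x,\,1+1/\gamma)+p\ln(1+\gamma).$$

The function $u$ is nondecreasing. For $\gamma\le x/p$ its first term is constant, and for $\gamma\ge x/p$ its derivative is $1/(1+\gamma)-x/\gamma\ge0$. Also $u(\gamma)\le u(1)+p(\gamma-1)$ for $\gamma\ge1$, because the first term is nonincreasing. It therefore suffices to prove
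$$-\alpha\eta(p)+2u(1)\le2p. \tag{12}$$

*Case* (1): $p\ge\frac12$. Here $u(1)=\ln2$, and the left side of (12) is convex in $p$. The inequality holds at $p=\frac12$, with equality, and at $p=1$.

*Case* (2): $p\le\frac12$. Here $u(1)=\eta(p)+p\ln(2p)$, and (12) reads
$$f(p):=2p(1-\ln(2p))-\eta(p)/\ln2\ge0 .$$
We have $f(0+)=f(\frac12)=f'(\frac12)=0$, and
$$pf''(p)=\frac1{(1-p)\ln2}-2 .$$
With $p_0=1-1/(2\ln2)$, the function $f$ is convex on $[p_0,\frac12]$ and hence nonnegative there. It is concave on $(0,p_0]$, with nonnegative values at both ends. □

## Appendix 2. Proof of Lemma 5

We use the following bounds of Topsøe (2001), valid for $0<p<1$:
$$4p(1-p)\le\eta(p)/\ln2\le(4p(1-p))^{1/\ln4}.$$
In our notation, $\beta^2\le\eta/\ln2\le\beta^{1+b}$ with $b=1/\ln2-1\in(0.44,1)$. Since $\beta^b\le1-b(1-\beta)$,
$$\psi\ge0.44\,\beta(1-\beta)\ge0. \tag{13}$$

By symmetry, assume $p\le\frac12$. With $\mathrm i=\sqrt{-1}$ and $\omega=2\pi/\ln2$, let
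$$\Omega(p)=1-p^{1+\mathrm i\omega}-(1-p)^{1+\mathrm i\omega}.$$
Since $\Psi(x)=\frac x2\big(1-\operatorname{Re}(x/\ell)^{\mathrm i\omega}\big)$, we have
$$\Psi(x)+\Psi(y)-\Psi(x+y)\le\tfrac12(x+y)|\Omega(p)| .$$
Note that $\Omega(0+)=\Omega(\frac12)=\Omega'(\frac12)=0$, and that
$$|\Omega'|\le2|1+\mathrm i\omega|<20,\qquad|\Omega''|\le\frac{\omega|1+\mathrm i\omega|}{p(1-p)}<-83\,\eta''(p).$$

If $\beta\le\frac12$, then $|\Omega|\le20p\le10\beta^2\le10\beta(1-\beta)$. If $\beta>\frac12$, integrating twice from $\frac12$ gives
$$|\Omega|\le83(\ln2-\eta)\le83(1-\beta^2)\ln2\le173\,\beta(1-\beta),$$
because $1+\beta\le3\beta$. In both cases, (13) yields $\frac12|\Omega|\le200\psi$. □
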